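# Hidden in the Noise: Relative Bias Breaks the $1/\sqrt T$ Rate for Stochastic Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Cocoercive variational inequalities can be solved at rate $\mathcal O(1/\sqrt T)$ from unbiased samples. We ask whether this rate survives when the samples also carry a systematic error of at most a fraction $\alpha$ of the operator's norm. Such an error vanishes at every solution, yet the answer is negative for every $\alpha>0$. No method, randomized or not, has a dimension-free rate better than $T^{-1/(2+\alpha^2/133)}$, even for smooth convex minimization. We also give a nested proximal scheme for all cocoercive operators whose rate exponent tends to $1/2$ as $\alpha\to0$. At the other extreme, the optimal exponent for smooth convex minimization tends to exactly $1/3$ as $\alpha\to1$.

## 1 Introduction

We consider the problem

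$$\text{find }x^*\in\mathbb R^d\text{ with }\langle A(x^*),x-x^*\rangle\ge0\text{ for all }x\in\mathbb R^d, \tag{VI}$$

for an operator that is $\beta$-cocoercive:

$$\langle A(x)-A(y),x-y\rangle\ge\beta\|A(x)-A(y)\|^2\quad\text{for all }x,y. \tag{CC}$$

Antonakopoulos et al. [1] study (VI) under two noise profiles. Absolute noise has bounded variance and gives the rate $\mathcal O(1/\sqrt T)$. Relative noise scales with $\|A(x)\|$ and gives $\mathcal O(1/T)$. They motivate the second profile by measurements that are correct to within a percentage, and their experimental noise model is the sum of the two.

Both profiles are assumed to have zero mean. A percentage error need not: a miscalibrated instrument errs in the same way each time. Still, this error vanishes at the solutions and the absolute noise does not, so one expects the absolute noise to determine the rate. This raises two questions:

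1. *Does the $\mathcal O(1/\sqrt T)$ rate survive a sufficiently small relative bias?*
2. *If not, how much is lost when the bias is small, and how much when it is large?*

**Our contributions in the context of related work.** Let the bias be at most $\alpha\|A(x)\|$, and write rates as $T^{-1/(2+p)}$.

1. For every $\alpha>0$, every method has $p\ge\alpha^2/133$, even when $A$ is a gradient field (Theorem 1).
2. For gradient fields, the optimal $p$ tends to $1$ as $\alpha\to1$ (Theorem 2 and Proposition 3).
3. For all cocoercive operators, the optimal $p$ tends to $0$ as $\alpha\to0$ (Theorem 3).

| Bias | Operators | Lower bound on $p$ | Upper bound on $p$ |
|---|---|---|---|
| $\alpha=0$ | cocoercive | $0$ [4] | $0$ [1, 3] |
| small $\alpha>0$ | cocoercive | $\alpha^2/133$ (new) | $\mathcal O\big(\frac{\log\log(1/\alpha)}{\log(1/\alpha)}\big)$ (new) |
| $\alpha$ near $1$ | gradient fields | $1-\mathcal O\big(1/\log\frac1{1-\alpha}\big)$ (new) | $1$, cf. [5] |

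**Table 1:** Dimension-free rates $T^{-1/(2+p)}$ under absolute noise and relative bias, up to logarithmic factors.

Relative errors go back to Polyak [2]. The closest stochastic result is the analysis of biased SGD by Ajalloeian and Stich [5], whose noise term carries an extra condition number. For convex minimization this yields $p=1$. We know of no earlier improvement for fixed $\alpha>0$, and no earlier lower bound with $p>0$. In the noiseless case, Vasin et al. [6] determine how much relative error the extra-gradient method tolerates. Vasin and Gasnikov [7] show that a fixed relative error rules out the accelerated $\mathcal O(1/T^2)$ rate. Our lower bounds concern the statistical term instead, and are proportional to the variance.

We use the probabilistic zero-chain technique of Arjevani et al. [8]. Theorem 2 starts from the classical max-function of [4]. Theorem 1 was suggested by the logarithmic cost of making gradients small, found by Foster et al. [9]: bias allows a cost of this type to be compounded.

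One level of our method is a form of recursive regularization [10, 11]; see [12, 13] for recent single-loop methods with a similar purpose. We measure its error as in the hybrid proximal method of Solodov and Svaiter [14]. The new ingredients are the hard functions and an energy inequality whose constants do not grow under nesting.

## 2 Problem setup and preliminaries

**Regularity conditions.** Norms are Euclidean and logarithms are natural.

**Assumption 1.** $A$ satisfies (CC) and has a zero $x^*$ with $\|x^*\|\le D$.

A *gradient field* is an operator $A=\nabla f$ with $f$ convex. It satisfies (CC) exactly when it is $1/\beta$-Lipschitz, by the Baillon–Haddad theorem [15].

**The gap function.** As in [1], we measure accuracy by

$$\mathrm{Gap}(\hat x)=\sup_{\|x\|\le2D}\langle A(x),\hat x-x\rangle .$$

Testing at $x^*$ shows that $\mathrm{Gap}\ge0$. For gradient fields $\mathrm{Gap}(\hat x)\le f(\hat x)-\min f$, so our lower bounds also hold for function values. For a target accuracy $\varepsilon$, put

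$$\kappa=D^2/(\beta\varepsilon).$$

## 3 The method

### 3.1 Oracle structure

Each oracle call at $x$ returns $g(x;\omega)$ for a fresh independent sample $\omega$.

**Assumption 2.** There are $\alpha\in(0,1)$, $\sigma>0$ and $c\ge0$ such that, for all $x$,

$$\|\mathbb E g(x;\omega)-A(x)\|\le\alpha\|A(x)\|,\qquad \mathbb E\|g(x;\omega)-\mathbb Eg(x;\omega)\|^2\le\sigma^2+c\|A(x)\|^2 .$$

The variance bound covers both profiles of [1]. Unlike [1], we do not assume that $g$ is almost surely bounded.

Let $T_\alpha(\varepsilon)$ be the least number of calls with which some method guarantees $\mathbb E\,\mathrm{Gap}(\hat x)\le\varepsilon$ in every dimension, under Assumptions 1 and 2. The method may be randomized, may query anywhere, and knows all the parameters. Let $T^\nabla_\alpha(\varepsilon)\le T_\alpha(\varepsilon)$ be the same quantity for gradient fields.

### 3.2 A nested proximal scheme

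Fix a large $K$ and a small $\eta_0>0$, and put $\eta=\eta_0/\log K$. Define

$$s_1=K^{-2},\qquad \mu_i=\frac1K+\eta(s_i-s_1),\qquad s_{i+1}=\frac{s_i}{1-\mu_i/2}.$$

Let $n$ be the first index with $Z:=s_1^2+\dots+s_n^2\ge1$. Set $w_i=s_i^2/Z$ and $\lambda_m=\beta K^m$.

The scheme $\mathsf S_m(z,v)$ receives a base point $z$ and a guess $v$ for the operator's value. It makes $n^m$ queries and gives them weights that sum to one.

- $\mathsf S_0(z,v)$ queries $z+\beta v$, with weight $1$.
- $\mathsf S_{m+1}(z,v)$ starts from $(z_1,v_1)=(z,v)$. For $i=1,\dots,n$, it runs $\mathsf S_m(z_i,v_i)$, forms the weighted mean $\bar g_i$ of that run's replies, and sets
$$z_{i+1}=z_i-\frac{\lambda_m}2(\bar g_i-v_i),\qquad v_{i+1}=v_i+\frac{\mu_i}2(\bar g_i-v_i). \tag{NP}$$
It then multiplies the weights of the $i$-th run by $w_i$.

For a run of $\mathsf S_m(z,v)$, let $X_t$, $g_t$ and $\pi_t$ be the queries, replies and weights. Put

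$$a_t=A(X_t),\qquad e_t=g_t-a_t,\qquad Q_t=X_t-\beta a_t .$$

Bars, $\mathrm{Var}$ and $\mathrm{Cov}$ refer to the weights $\pi$. Thus $\mathrm{Cov}(a,Q)=\sum_t\pi_t\langle a_t-\bar a,Q_t-\bar Q\rangle$. We also write $\|a\|_\pi^2=\sum_t\pi_t\|a_t\|^2$.

By (CC), the set $\mathcal G=\{(x-\beta A(x),A(x)):x\in\mathbb R^d\}$ is monotone. Hence $\mathrm{Cov}(a,Q)\ge0$, and

$$\langle\bar a-b,\bar Q-q\rangle\ge-\mathrm{Cov}(a,Q)\quad\text{for all }(q,b)\in\mathcal G. \tag{1}$$

The *defect* $\Delta$ measures how far the run is from an exact proximal step of length $\lambda_m$:

$$\Delta=\|\xi\|^2+\frac2{\lambda_m}\mathrm{Cov}(a,Q),\qquad \xi=\frac{\bar X-\beta\bar g-z}{\lambda_m}+\bar g-v .$$

**Proposition 1.** *There are absolute constants $K_0$ and $\eta_0$ such that, for $K\ge K_0$,*

$$n\le5K\log K,\qquad \sum_{i=1}^n\sqrt{w_i}\le\frac5{\eta_0}\log^2K. \tag{2}$$

*Moreover, for every $\beta$-cocoercive $A$, every $m,z,v$, and arbitrary replies,*

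$$\Delta+\tfrac1{80}\mathrm{Var}(a)\le\tfrac1{80}\|\bar g-v\|^2+2n\,\mathrm{Var}(e). \tag{3}$$

The proof is in Appendix A. The coefficient $2n$ does not depend on $m$, so a fixed bias can be absorbed at any depth. By (2) the weights are very uneven, so few queries need accurate replies.

## 4 Lower bounds

### 4.1 Main results

**Theorem 1.** *For every $\alpha\in(0,1)$ there is a constant $C_\alpha$ such that, whenever $\kappa\ge C_\alpha$,*

$$T^\nabla_\alpha(\varepsilon)\ge\frac1{C_\alpha}\,\frac{\sigma^2D^2}{\varepsilon^2}\,\kappa^{\alpha^2/133}.$$

**Theorem 2.** *If $k\ge5$ is an integer and $1-1/k<\alpha^2<1$, the same statement holds with the exponent $\log(k/4)/\log(4k)$ in place of $\alpha^2/133$.*

Both results hold already for $c=0$. Since $\sigma$ can be arbitrarily large for fixed $\kappa$, the complexity is not bounded by the sum of a noiseless term and the usual statistical term $\mathcal O(\sigma^2D^2/\varepsilon^2)$.

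### 4.2 Masked chains

A large component of the gradient lets the oracle conceal a smaller one. We stack $m$ components whose sizes grow by a factor $\Lambda$. Each is concealed until the next has been removed, and progress on any of them recreates the larger ones in new directions. With $k$ rounds per component, a method must pass through about $k^m$ states. Each state costs a number of samples proportional to $\Lambda^{-2m}$, so we need $k>\Lambda^2$.

To formalize this, let $f:\mathbb R^{d_0}\to\mathbb R$ be convex, with an $L$-Lipschitz gradient bounded by $G$. Give each coordinate a *rank* in $\{1,2,\dots\}$, and let $\Pi_s$ set the coordinates of rank above $s$ to zero. We call $f$ an *$\alpha'$-masked chain of length $N$ and radius $R$* if the following hold.

**(M1)** Whenever $0\le s<N$ and $x=\Pi_sx$,
$$\|\nabla f(x)-\Pi_{s+1}\nabla f(x)\|\le\alpha'\|\nabla f(x)\| .$$
Moreover, $\|\nabla f(x)\|$ is bounded away from zero over all such $x$.

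**(M2)** The ball of radius $R$ about the origin contains a minimizer of $f$. It also contains a point $x^\circ$ with $\Pi_{N-1}\nabla f(x^\circ)=0$ and $\langle\nabla f(x^\circ),x^\circ\rangle=-1$.

**Proposition 2.** *If such a chain exists with $\alpha'<\alpha$ and $\kappa\ge8LR^2$, then*

$$T^\nabla_\alpha(\varepsilon)\ge\frac N{64R^2G^2}\,\frac{\sigma^2D^2}{\varepsilon^2}.$$

Appendix B proves this, and Appendix C constructs the chains. The main obstacle is that a method can query at a kink of a maximum, where $k$ concealing components are averaged and shrink by a factor $\sqrt k$. Theorem 2 tolerates this by taking $\alpha$ near $1$. Theorem 1 avoids it by replacing maxima with nested Euclidean norms, whose mixing weights have squares that sum to one.

## 5 Upper bounds

### 5.1 Cocoercive operators with small bias

**Theorem 3.** *There are absolute constants $\alpha_0>0$ and $C$ such that, for $\alpha\le\alpha_0$ and $\kappa\ge1$,*

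$$T_\alpha(\varepsilon)=\mathcal O_\alpha\Big((1+c)\kappa^{1+p}+\frac{\sigma^2D^2}{\varepsilon^2}\kappa^p\Big),\qquad p=C\,\frac{\log\log(1/\alpha)}{\log(1/\alpha)} .$$

*Proof.* Take $K=1/\alpha$. For small $\alpha_0$, Proposition 1 applies and $640n\alpha^2\le1$. Let $m$ be minimal with $K^m\ge700\kappa$, and write $\lambda=\lambda_m$ and $\Sigma=\sum_t\sqrt{\pi_t}$. Run $\mathsf S_m(0,0)$ and output $\bar X$. Take $g_t$ to be the mean of

$$B_t=\big\lceil640nc+n\Sigma\sqrt{\pi_t}\,\sigma^2\lambda^2/D^2\big\rceil$$

oracle calls at $X_t$.

Put $y=(\bar Q-x^*)/\lambda$, so that $\bar a+y=\xi-(1-\beta/\lambda)\bar e-x^*/\lambda$. Applying (1) at $(x^*,0)$ gives

$$\|\bar a\|^2+\|y\|^2\le\|\bar a+y\|^2+\tfrac2\lambda\mathrm{Cov}(a,Q)\le3\Delta+3\|\bar e\|^2+3D^2/\lambda^2 .$$

By (3), $80\Delta+\mathrm{Var}(a)\le2\|\bar a\|^2+2\|\bar e\|^2+160n\mathrm{Var}(e)$. Adding three times the previous display yields

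$$V:=\|a\|_\pi^2+\|y\|^2+\Delta\le160n\|e\|_\pi^2+9D^2/\lambda^2 .$$

All second moments are finite because $A$ is Lipschitz. Assumption 2 and the choice of $B_t$ give

$$n\,\mathbb E\|e\|_\pi^2\le\tfrac1{320}\mathbb E\|a\|_\pi^2+D^2/\lambda^2 .$$

Therefore $\mathbb EV\le338D^2/\lambda^2$.

For $\|x\|\le2D$, monotonicity gives

$$\begin{aligned}\langle A(x),\bar X-x\rangle\le\sum_t\pi_t\langle a_t,X_t-x\rangle&=\beta\|a\|_\pi^2+\mathrm{Cov}(a,Q)+\langle\bar a,\lambda y+x^*-x\rangle\\&\le2\lambda V+5D^2/\lambda .\end{aligned}$$

Hence $\mathbb E\,\mathrm{Gap}(\bar X)\le681D^2/\lambda\le\varepsilon$.

The number of calls is at most $(1+640nc)n^m+n\Sigma^2\sigma^2\lambda^2/D^2$. By (2), a suitable $C$ gives $n^m\le(K^m)^{1+p}$ and $\Sigma^2=(\sum_i\sqrt{w_i})^{2m}\le(K^m)^p$. Since $K^m\le700K\kappa$, the claim follows. $\square$

### 5.2 Gradient fields with arbitrary bias

The next bound is the argument of [5] combined with regularization. We include it to match Theorem 2.

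**Proposition 3.** *For $\alpha<1$ and $\kappa\ge2$, we have $T^\nabla_\alpha(\varepsilon)=\mathcal O_\alpha\big((1+c+\sigma^2D^2/\varepsilon^2)\,\kappa\log\kappa\big)$.*

*Proof.* Put $\zeta=(1-\alpha)/2$, $\mu=\zeta^2\varepsilon/(4D^2)$ and $F=f+\frac\mu2\|\cdot\|^2$. Since $\langle A(x),x-x^*\rangle\ge0$, we have $\|A(x)\|\le\|\nabla F(x)\|+\mu D$. So a mean $g$ of $\mathcal O_\alpha(1+c+\sigma^2D^2/\varepsilon^2)$ calls has an error $e$ with

$$\mathbb E\|e\|^2\le(1-\zeta)^2\|A(x)\|^2+\mu^2D^2\le(1-\zeta)\|\nabla F(x)\|^2+2\mu^2D^2/\zeta .$$

The step $x^+=x-\frac\beta2(g+\mu x)$ satisfies $F(x^+)\le F(x)-\frac\beta4(\|\nabla F(x)\|^2-\|e\|^2)$. By strong convexity,

$$\mathbb E[F(x^+)-\min F]\le\Big(1-\frac{\beta\mu\zeta}2\Big)(F(x)-\min F)+\frac{\beta\mu^2D^2}{2\zeta}.$$

Start at $0$, where $F-\min F\le D^2/(2\beta)$. After $\mathcal O_\alpha(\kappa\log\kappa)$ steps, $\mathbb E[F-\min F]\le\varepsilon/2$. Finally, $f-\min f\le F-\min F+\mu D^2/2$. $\square$

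## 6 Concluding remarks

Every fixed relative bias lowers the optimal exponent strictly below $1/2$. The exponent tends to $1/2$ as $\alpha\to0$, and for gradient fields it tends to $1/3$ as $\alpha\to1$.

We have not determined the exponent for any fixed $\alpha>0$, and our two bounds for small $\alpha$ are of different orders. As in [8], the hard oracles have bounded variance but rare large values, so we do not settle the case of uniformly bounded noise. Finally, our method needs the problem's parameters, whereas the adaptive methods of [1] do not.

## References

[1] K. Antonakopoulos, T. Pethick, A. Kavis, P. Mertikopoulos, V. Cevher. Sifting through the noise: Universal first-order methods for stochastic variational inequalities. NeurIPS, 2021.

[2] B. T. Polyak. *Introduction to Optimization*. 1987.

[3] A. Juditsky, A. Nemirovski, C. Tauvel. Solving variational inequalities with stochastic mirror-prox algorithm. *Stochastic Systems*, 2011.

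[4] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. 1983.

[5] A. Ajalloeian, S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051.

[6] A. Vasin et al. On solving minimization and min-max problems by first-order methods with relative error in gradients. arXiv:2503.06628.

[7] A. Vasin, A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643.

[8] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

[9] D. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. COLT, 2019.

[10] Z. Allen-Zhu. How to make the gradients small stochastically. NeurIPS, 2018.

[11] L. Chen, L. Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. *JMLR*, 2024.

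[12] T. Yang, T. Jiang, Y. Chi, A. Cutkosky, L. Xiao. Stochastic inertial Krasnosel'skii–Mann iteration achieves near-optimal sample complexity. arXiv:2609.28543.

[13] T. Yoon, N. Loizou. Dual-anchor acceleration is near-optimal for stochastic monotone root-finding. arXiv:2609.36033.

[14] M. Solodov, B. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Analysis*, 1999.

[15] H. Bauschke, P. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. 2nd ed., 2017.

## A The energy inequality

We prove Proposition 1. Here $o(1)$ denotes a quantity bounded by a function of $(K,\eta_0)$ alone that tends to zero as $K\to\infty$ and $\eta_0\to0$.

**Step 1: the parameters.** While $s_i\le2$, we have $\mu_i\le1/K+2\eta\le1/4$ and $s_{i+1}\le\frac87s_i$. Since $s_{n-1}<1$, it follows that $s_{n+1}\le2$ and $1\le Z\le3$. We define $w_{n+1}=s_{n+1}^2/Z$ as well. Now

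$$\sum_{i\le n}\mu_i\le2\log(s_{n+1}/s_1)\le5\log K .$$

Together with $\mu_i\ge\max\{1/K,\eta s_i\}$, this proves (2). It also gives $\sum_{i\le n}\mu_i^2=o(1)$. Summing $w_{i+1}-w_i\le\mu_iw_{i+1}$ over $i<n$ gives $w_n\le w_1+\mu_n=o(1)$. Finally,

$$\mu_{i+1}-\mu_i=\eta\mu_is_{i+1}/2\le\eta\mu_i\sqrt{w_{i+1}}. \tag{A.1}$$

**Step 2: setting up the induction.** For $m=0$, the defect and both variances vanish, so (3) holds. Assume (3) at level $m$ and consider a run at level $m+1$.

Rescale space so that $\lambda_m=1$. Then $\beta\le1$ and $\lambda_{m+1}=K$. Replacing $A$ by $A+\bar e$, with the same replies, changes no term of (3) at either level. So we may assume $\bar e=0$.

A subscript $i$ refers to the $i$-th subrun with its own normalized weights. Put

$$d_i=\bar e_i,\qquad \mathcal D=\sum_{i\le n}w_i\|d_i\|^2,\qquad \mathcal E=\sum_{i\le n}w_i\Delta_i .$$

Let $(q_i,b_i)\in\mathcal G$ satisfy $b_i-v_i=\mu_ir_i$, where $r_i=z_i-q_i$. This point exists because $x\mapsto(1-\mu_i\beta)A(x)+\mu_ix$ is Lipschitz and strongly monotone, hence onto. With $k_i=\bar a_i-b_i$, the definitions give

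$$\bar g_i-v_i=k_i+\mu_ir_i+d_i,\qquad \bar Q_i-q_i=(1-\mu_i)r_i-k_i+\xi_i-(1-\beta)d_i. \tag{A.2}$$

**Step 3: one iteration.** By (1), (A.2) and Young's inequality,

$$(1-\mu_i)\langle k_i,r_i\rangle\ge\tfrac12\|k_i\|^2-\Delta_i-\|d_i\|^2 .$$

For $t_i=1/(2-\mu_i)\in[\frac12,\frac47]$, this implies

$$\|r_i-t_ik_i\|^2\le\|r_i\|^2-\tfrac15\|k_i\|^2+2\Delta_i+2\|d_i\|^2. \tag{A.3}$$

By (NP), the vector $r_i'=z_{i+1}-q_i$ satisfies

$$r_i'=(1-\mu_i/2)\big(r_i-t_i(k_i+d_i)\big),\qquad b_i-v_{i+1}=\mu_ir_i' .$$

Consequently,

$$(b_{i+1}-b_i)+\mu_i(q_{i+1}-q_i)=(\mu_{i+1}-\mu_i)r_{i+1}. \tag{A.4}$$

Pairing (A.4) with $q_{i+1}-q_i$ and using monotonicity gives $\langle r_{i+1},q_{i+1}-q_i\rangle\ge0$. Since $r_i'=r_{i+1}+q_{i+1}-q_i$, we get $\|r_{i+1}\|\le\|r_i'\|$. Thus

$$\sqrt{w_{i+1}}\,\|r_{i+1}\|\le\sqrt{w_i}\,\big(\|r_i-t_ik_i\|+\|d_i\|\big). \tag{A.5}$$

**Step 4: summation.** For $1\le i\le n+1$, define $\Psi_i\ge0$ by

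$$\Psi_i^2=w_i\|r_i\|^2+\tfrac15\sum_{j<i}w_j\|k_j\|^2+2\sum_{j=i}^nw_j(\Delta_j+\|d_j\|^2).$$

By (A.3), (A.5) and the triangle inequality, $\Psi_{i+1}\le\Psi_i+\sqrt{w_i}\|d_i\|$. Hence $\Psi_i\le\Psi_1+\sqrt{n\mathcal D}\le\Psi$, where

$$\Psi^2:=2w_1\|r_1\|^2+4\mathcal E+6n\mathcal D .$$

For a sequence $(u_i)$, write $\|u_i\|_w^2=\sum_{i\le n}w_i\|u_i\|^2$. We obtain

$$\sqrt{w_i}\,\|r_i\|\le\Psi,\qquad \|k_i\|_w^2\le5\Psi^2,\qquad \|\mu_ir_i\|_w=o(1)\Psi .$$

The two terms on the left of (A.4) have a nonnegative inner product. By (A.1), each therefore has norm at most $\eta\mu_i\Psi$. Summing, and using $\mu_i\ge1/K$, gives

$$\|b_i-b_1\|\le5\eta_0\Psi,\qquad \|q_i-q_1\|/K\le5\eta_0\Psi,\qquad \|q_{i+1}-q_i\|\le\eta\Psi .$$

Combine these bounds with (A.2), $\|\xi_i\|_w\le\Psi/2$ and $\|d_i\|_w\le\Psi/\sqrt6$. For large $K$ and small $\eta_0$,

$$\|\bar a_i-b_1\|_w^2\le6\Psi^2,\qquad \|\bar g_i-v_i\|_w^2\le9\Psi^2,\qquad \|\bar Q_i-q_1\|_w/K=o(1)\Psi. \tag{A.6}$$

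**Step 5: the new defect.** By (NP),

$$\bar g-b_1=2\sum_{i\le n}w_i(r_i-r_{i+1})+2\sum_{i\le n}w_i(q_i-q_{i+1})+\sum_{i\le n}w_i(b_i-b_1-\mu_ir_i).$$

The last two sums have norm $o(1)\Psi$. With $w_0=0$, the first sum equals $\sum_{i\le n}(w_i-w_{i-1})r_i-w_nr_{n+1}$. Its norm is at most $3\sqrt{w_n}\,\Psi$, because $(w_i-w_{i-1})/\sqrt{w_i}\le2(\sqrt{w_i}-\sqrt{w_{i-1}})$. Hence $\|\bar g-b_1\|=o(1)\Psi$.

Since $\bar e=0$ and $b_1-v=(z-q_1)/K$, we have $\xi=(\bar Q-q_1)/K+\bar g-b_1$. So $\|\xi\|=o(1)\Psi$. Splitting the covariance into its parts within and between subruns gives

$$\tfrac2K\mathrm{Cov}(a,Q)\le\tfrac1K\mathcal E+\tfrac2K\|\bar a_i-b_1\|_w\|\bar Q_i-q_1\|_w=o(1)\Psi^2 .$$

Also $\sqrt{w_1}\|r_1\|\le\|b_1-v\|/K\le\|\bar g-v\|/K+o(1)\Psi$. For suitable absolute constants $K_0$ and $\eta_0$, we conclude that

$$\Delta\le\Psi^2/80,\qquad \Psi^2\le5K^{-2}\|\bar g-v\|^2+5\mathcal E+7n\mathcal D. \tag{A.7}$$

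**Step 6: closing the induction.** Averaging (3) over the subruns and using (A.6) gives

$$\mathcal E+\tfrac1{80}\sum_iw_i\mathrm{Var}_i(a)\le\tfrac9{80}\Psi^2+2n\sum_iw_i\mathrm{Var}_i(e).$$

We also have $\mathrm{Var}(a)\le\sum_iw_i\mathrm{Var}_i(a)+6\Psi^2$ and $\mathrm{Var}(e)=\sum_iw_i\mathrm{Var}_i(e)+\mathcal D$. Therefore, by (A.7),

$$\Delta+\tfrac1{80}\mathrm{Var}(a)\le\tfrac15\Psi^2-\mathcal E+2n\sum_iw_i\mathrm{Var}_i(e)\le K^{-2}\|\bar g-v\|^2+2n\mathrm{Var}(e).$$

Since we may take $K_0\ge9$, this proves (3). $\square$

## B From masked chains to oracles

We prove Proposition 2.

**The operator.** Let $\phi(x)=4\varepsilon f(Rx/D)$. Its gradient is $1/(2\beta)$-Lipschitz and bounded by $G'=4\varepsilon RG/D$. Let $x^*$ and $x^\circ$ denote the points of (M2) multiplied by $D/R$, so that $\langle\nabla\phi(x^\circ),x^\circ\rangle=-4\varepsilon$.

Place the $d_0$ ranked coordinates at uniformly random distinct positions in $\mathbb R^d$. The function $\phi$ ignores the other positions, and $\Pi_s$ sets them to zero. For $0<\mu\le1/(2\beta)$, put

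$$\psi(x)=\tfrac\mu2(\|x\|-D)_+^2,\qquad A=\nabla\phi+\nabla\psi .$$

This gradient field satisfies Assumption 1. Since $\nabla\psi(x)\in[0,\mu]\,x$ and $\langle\nabla\phi(x),x-x^*\rangle\ge0$,

$$\|A(x)\|\ge\|\nabla\phi(x)\|-\mu D. \tag{B.1}$$

Below, we first choose $\mu$ and a threshold $\delta>0$ small, then a radius $R'$ large, and finally $d$ large.

**The oracle.** Let $s(x)$ be the largest rank of a coordinate with $|x_j|>\delta$, or $0$ if there is none. Let $\omega$ be Bernoulli with mean $\varrho=G'^2/(G'^2+\sigma^2)$.

- If $\|x\|\ge R'$, return $\nabla\psi(x)$.
- Otherwise, if $s(x)\ge N$, return $A(x)$.
- Otherwise, put $s=s(x)$ and $u=\nabla\phi(\Pi_sx)$, and return
$$\nabla\psi(x)+\Pi_su+\frac\omega\varrho(\Pi_{s+1}-\Pi_s)u .$$

The variance is at most $(1/\varrho-1)G'^2=\sigma^2$. In the first case, the bias is at most $G'$, which is at most $\alpha\|A(x)\|$ for large $R'$.

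In the third case, $\|u-\nabla\phi(x)\|\le\delta':=\sqrt{d_0}\,\delta/(2\beta)$. By (M1), the bias is at most $\alpha'\|u\|+\delta'$. By (B.1), $\|A(x)\|\ge\|u\|-\delta'-\mu D$. Since $\alpha'<\alpha$ and $\|u\|$ is bounded away from zero, Assumption 2 holds for small $\mu$ and $\delta$.

**Points with a large gap.** If $s(\hat x)<N$, testing at $x^\circ$ gives $\mathrm{Gap}(\hat x)\ge4\varepsilon-G'\sqrt{d_0}\,\delta\ge2\varepsilon$ for small $\delta$.

If $\|\hat x\|\ge R'$, test at the point $x$ of the segment $[x^*,\hat x]$ with $\|x\|=2D$. Monotonicity gives $\langle\nabla\phi(x),\hat x-x\rangle\ge0$. Also $\nabla\psi(x)=\mu x/2$ and $\langle x,x-x^*\rangle\ge\frac23D\|x-x^*\|$. Hence $\mathrm{Gap}(\hat x)\ge\frac13\mu D(R'-2D)\ge2\varepsilon$ for large $R'$.

**Progress is slow.** Consider a method that makes $T\le N\sigma^2/(4G'^2)$ calls, and regard its output as query $T+1$. Let $k_t=\omega_1+\dots+\omega_t$. Markov's inequality gives $\mathbb P(k_T\ge N)\le1/4$.

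Define an auxiliary run in which, at call $t$, the value $s(x)$ is computed using only ranks up to $\min\{k_{t-1},N-1\}$. Its $t$-th reply involves only the positions of ranks up to $k_t$. By induction, its $t$-th query is determined by the method's random seed, the variables $\omega$, and the positions of ranks up to $k_{t-1}$.

Given these data, each remaining ranked coordinate is uniform over at least $d-d_0$ positions. A query of norm below $R'$ has at most $(R'/\delta)^2$ entries exceeding $\delta$ in absolute value. So the probability that some such query has a large entry at a rank above $k_{t-1}$ is at most

$$(T+1)\,d_0\,(R'/\delta)^2/(d-d_0),$$

which is at most $1/8$ for large $d$.

Outside these two events, the real and auxiliary runs agree, and the output has $s(\hat x)<N$ or $\|\hat x\|\ge R'$. Thus $\mathbb E\,\mathrm{Gap}(\hat x)\ge\frac58\cdot2\varepsilon>\varepsilon$. By averaging, the same holds for some fixed placement of the coordinates. Substituting the value of $G'$ finishes the proof. $\square$

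## C The hard functions

### C.1 Proof of Theorem 1

Put $\Lambda=3/\alpha$, $k=\lceil2\Lambda^2\rceil\le19/\alpha^2$ and $J=2km$.

**Construction.** Binary words of length less than $J$ are *nodes*, and they index the coordinates. Words of length $J$ are *leaves*. Write $u\preceq\ell$ if $u$ is a prefix of $\ell$.

Split the $J$ letter positions into $m$ consecutive blocks of length $2k$. A node belongs to the block of the letter that follows it. For a node $u$ of length $j$ in block $i$, put $\rho_u=8^{-j}$ and $\gamma_u=\Lambda^{i-1}$.

Set $F_\ell=0$ at the leaves. At a node $u$, define

$$y_u=\big(F_{u0}-\gamma_ux_u+2\rho_u,\ \ F_{u1}+\gamma_ux_u-\rho_u\big),\qquad F_u=\|(y_u)_+\|-\gamma_ux_u+\rho_u .$$

Let $f=F_\varnothing$. The map $y\mapsto\|y_+\|$ is convex and nondecreasing, so every $F_u$ is convex. Also $F_u\ge F_{u1}\ge0$. The entries of $y_u$ therefore sum to at least $\rho_u$, and $\|(y_u)_+\|\ge\rho_u/\sqrt2$. In particular, every $F_u$ is differentiable.

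**The gradient.** Let $(c_u^0,c_u^1)=(y_u)_+/\|(y_u)_+\|$. Define $\theta_\varnothing=1$ and $\theta_{ub}=\theta_uc_u^b$. Then $\theta_u^2=\sum_{\ell\succeq u}\theta_\ell^2$. The chain rule and $0\le1-c_u^1\le c_u^0$ give

$$-\partial_uf=\gamma_u\theta_u(c_u^0+1-c_u^1)\in[\gamma_u\theta_{u0},\,2\gamma_u\theta_{u0}]. \tag{C.1}$$

For a set $S$ of nodes, put $W_S(\ell)=\sum_{u\in S,\,u0\preceq\ell}\gamma_u^2$. It follows that

$$\sum_\ell\theta_\ell^2W_S(\ell)\le\sum_{u\in S}(\partial_uf)^2\le4\sum_\ell\theta_\ell^2W_S(\ell). \tag{C.2}$$

In particular, $\|\nabla f\|^2\le8k\Lambda^{2m}/(\Lambda^2-1)\le G^2:=k\Lambda^{2m}$. The same computation in a subtree bounds the gradient of each entry of $y_u$ by $G$.

**Smoothness.** The map $y\mapsto y/\|y\|$ is $1/r$-Lipschitz on $\{\|y\|\ge r\}$. Hence $(c_u^0,c_u^1)$ is $2G/\rho_u$-Lipschitz in $x$. The functions $F_{u0}$ and $F_{u1}$ use disjoint coordinates. So the Lipschitz constants of the gradients at depth $j$ satisfy $L_j\le L_{j+1}+3G^28^j$. This gives $L_0\le G^28^J$. Since $\Lambda^2\le2^k$, we may take $L=k\,2^{7km}$.

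**Switching.** Induction from the leaves shows that $F_u(0)=F_{u0}(0)+3\rho_u\le4\rho_u$. Thus each child of $u$ has value at most $\rho_u/2$ at the origin. This has two consequences.

- (S0) If $x$ vanishes on the subtree of $u1$ and $\gamma_ux_u\le\rho_u/2$, then $c_u^1=0$.
- (S1) If $x$ vanishes on the subtree of $u0$ and $\gamma_ux_u=3\rho_u$, then $c_u^0=0$ and $F_u=F_{u1}$.

**Ranks.** Read a word from left to right, with a counter $\tau$ that starts at $0$. Each letter $1$ in block $i$ adds $k^{m-i}$. Once some block has contributed $k$ times, the counter is *frozen* for the rest of the word.

Give the node $u$ the rank $\tau(u1)\ge1$. The root has rank $N:=k^{m-1}$. Every node in the subtree of $u1$ has rank at least that of $u$.

**Verification of (M1).** Let $x=\Pi_sx$ with $s<N$. By (S0), $c_u^1=0$ at every node of rank above $s$. At the root, this gives $\partial_\varnothing f=-2$, so $\|\nabla f\|\ge2$. It also shows that every leaf with $\theta_\ell>0$ has $\tau(\ell)\le s$: consider the node preceding its last letter $1$, if there is one.

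Fix such a leaf, and let $S$ be the set of nodes of rank at least $s+2$. Suppose $W_S(\ell)>0$. Let $u$ be the deepest node of $S$ with $u0\preceq\ell$, and let $i$ be its block. Then

$$\tau(u1)\ge\tau(\ell)+2\ge\tau(u)+2 .$$

So the counter is not frozen at $u$, we have $i<m$, and $\tau(\ell)<\tau(u)+k^{m-i}$.

The last inequality shows that $\ell$ has no further letter $1$ in block $i$. The counter is therefore still running when block $i+1$ begins. The same inequality then shows that this block has fewer than $k$ letters $1$, and hence more than $k$ letters $0$. Writing $W$ for $W_S$ with $S$ replaced by the set of all nodes, we obtain

$$W(\ell)\ge k\Lambda^{2i},\qquad W_S(\ell)\le2k\sum_{j\le i}\Lambda^{2(j-1)}\le\frac{2\,W(\ell)}{\Lambda^2-1}.$$

By (C.2), (M1) holds with $\alpha'^2=8/(\Lambda^2-1)<\alpha^2$.

**Verification of (M2).** Set $x_u=3\rho_u/\gamma_u$ at the nodes $\varnothing,1,11,\dots$, and $x_u=0$ elsewhere. By (S1), $f(x)=0$, so this point is a minimizer.

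For $x^\circ$, set $x^\circ_\varnothing=1/2$, set $x_u^\circ=3\rho_u/\gamma_u$ at the nodes $0,01,011,\dots$, and set all other coordinates to zero. By (S0), (S1) and (C.1), the only nonzero partial derivative at $x^\circ$ is $\partial_\varnothing f=-2$. Both points have norm at most $R=4$, so (M2) holds.

**Conclusion.** We have $N/G^2=k^{m-2}/\Lambda^{2m}\ge2^m/k^2$. Take the largest $m$ with $128k\,2^{7km}\le\kappa$. Then $2^m\ge\frac12\big(\kappa/(128k)\big)^{1/(7k)}$. Since $7k\le133/\alpha^2$, Proposition 2 proves the theorem. $\square$

### C.2 Proof of Theorem 2

**Construction.** Take a $k$-ary tree of depth $m$, with its leaves numbered $1,\dots,M=k^m$ from left to right. The non-root vertices index the coordinates. The rank of a vertex is the number of the last leaf in its subtree.

Let $a_\ell$ have entry $2^j$ at the depth-$j$ vertex on the path to leaf $\ell$, for $1\le j\le m$, and zero entries elsewhere. Then $\|a_\ell\|\le G:=2^{m+1}$. With $L=4MG^2$, define

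$$h(x)=\max\Big\{0,\ \max_\ell\big(3-\ell/M-\langle a_\ell,x\rangle\big)\Big\},\qquad f(x)=\min_y\Big\{h(y)+\frac L2\|x-y\|^2\Big\}.$$

The Moreau envelope $f$ is convex and has the same minimizers as $h$. Its gradient is $L$-Lipschitz, and $\nabla f(x)\in\partial h(y)$ for $y=x-\nabla f(x)/L$ [15]. Between $x$ and $y$, each affine piece changes by at most $G^2/L=1/(4M)$. So $\nabla f(x)$ is a convex combination of the gradients of pieces whose values at $x$ are within $1/(2M)$ of $h(x)$.

**Verification of (M1).** Let $N=k^{m-1}$, and let $x=\Pi_sx$ with $s<N$. Every piece $\ell>s$ has value $3-\ell/M\ge2$. Hence $\nabla f(x)=-\sum_{\ell\le s+1}p_\ell a_\ell$ for a probability vector $(p_\ell)$. The depth-one coordinates give $\|\nabla f(x)\|\ge2/\sqrt k$.

Every nonzero entry of rank above $s+1$ lies on the path to leaf $s+2$. Let $P_j$ be the mass in the subtree of that path's depth-$j$ vertex, and put $u_j=2^jP_j$. Then $u_m=0$ and $\|\nabla f-\Pi_{s+1}\nabla f\|=\|u\|$.

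For $j\ge2$, the mass $P_{j-1}-P_j$ lies in the subtrees of at most $k-1$ left siblings of that vertex. These siblings have rank at most $s+1$. By the Cauchy–Schwarz and triangle inequalities,

$$\|\Pi_{s+1}\nabla f\|^2\ge\frac1{k-1}\sum_{j=2}^m(2u_{j-1}-u_j)^2\ge\frac{\|u\|^2}{k-1}.$$

Thus (M1) holds with $\alpha'^2=1-1/k<\alpha^2$.

**Verification of (M2).** Setting all depth-one coordinates to $3/2$ and the others to zero gives a minimizer. Lower the last depth-one coordinate to $1/2$ to obtain $x^\circ$. Only leaves in the last subtree contribute to $\nabla f(x^\circ)$. All vertices in that subtree have rank at least $N$, and $\langle\nabla f(x^\circ),x^\circ\rangle=-1$. So (M2) holds with $R=2\sqrt k$.

**Conclusion.** We have $8LR^2=512k(4k)^m$ and $N/G^2=(k/4)^m/(4k)$. Applying Proposition 2 with the largest $m$ such that $512k(4k)^m\le\kappa$ proves the theorem. $\square$
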